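# APPROXIMATING THE PATH VALUES OF A RECURRENT NETWORK CAN REQUIRE A DOUBLY EXPONENTIAL WEIGHT RANGE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Path space describes a ReLU recurrent neural network (RNN) by the values of paths that cross at most one recurrent edge. When these values are nonzero, they determine all other path values through multiplication and division, whatever the sequence length. We determine the cost of making this description quantitative. Take a single-layer RNN with $h$ hidden nodes whose path values over $T$ time-steps lie in $[-1,1]$, and ask for an RNN of the same size that reproduces them within $\varepsilon\le 1/10$. For $h\ge100$ and $29\le T\le h$, we prove that the worst-case range of its nonzero weights is $(1/\varepsilon)^{2^{\Theta(hT)}}$. Without weight sharing, $1/\varepsilon$ suffices. In the same regime, generating the polynomial identities among path values takes degree $2^{\Theta(hT)}$, against two without sharing. The construction also gives Markov degree $2^{\Theta(n^2)}$ for toric homogeneous Markov chains with $n$ states and length $n$, and for $n\times n\times n$ tables with fixed two-way margins. The lower bounds concern path values, not the input-output function.

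## 1 INTRODUCTION

The product of the weights along a path of a ReLU network does not change when hidden nodes are rescaled. This makes path values attractive coordinates for optimization (Neyshabur et al., 2015; Meng et al., 2018). In an RNN, the number of paths grows with the sequence length. Anonymous (n.d.) handles this with the *reduction graph*, whose paths cross at most one recurrent edge. Theorem 1 of that paper recovers every path value from these short paths by multiplication and division. The resulting path space does not depend on the number of time-steps.

Division fails when a short path has value zero, and it gives no control near such points. For multilayer perceptrons this is harmless, for two reasons. First, path values in $[-1,1]$ can be reproduced within $\varepsilon$ by weights that are zero or have magnitude in $[\varepsilon,1]$. Second, all polynomial relations among path values follow from quadratic ones, which need no division. It is natural to hope that the reduction graph extends both facts to RNN, perhaps with a polynomial loss.

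We show that it extends neither, and we determine the loss for sequence lengths up to the width. First, we construct an RNN with bounded path values whose approximations all have a doubly exponential weight range. Any approximation that lies in path space has a doubly exponentially small coordinate. Second, we construct a table of zeros and ones that satisfies every identity below an exponential degree, yet is far from the path values of every RNN. Third, we prove matching upper bounds for general weight sharing.

In this regime both costs are governed by $hT$, the number of hidden nodes of the *unfolded* graph. At $T=h$ this is the number of recurrent weights. The main difficulty is to fit $\Theta(hT)$ successive squarings into a network with only $h$ hidden nodes.

## 2 BACKGROUND

### 2.1 PATH VALUES OF RNN

We consider the bias-free RNN
$$H_t=\max(W^ix_t+W^rH_{t-1},0),\qquad y_t=W^oH_t,$$
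with $h$ hidden nodes and any positive numbers of inputs and outputs. A *path* $p$ consists of an input edge, a possibly empty walk along recurrent edges, and an output edge. Paths that differ only by a shift in time are identified. We write $|p|$ for the number of visits to hidden nodes. The value $v_p(w)$ is the product of the weights on $p$, with multiplicity.

The *table* of the weights $w$ is $v(w)=(v_p(w))_{|p|\le T}$. Distances between tables are measured in the maximum norm.

The Skeleton Method of Anonymous (n.d.) selects one input edge and one output edge at each hidden node. For each recurrent edge $\ell\to r$, its basis contains the path made of the selected edge into $\ell$, the edge $\ell\to r$, and the selected edge out of $r$. A network *lies in path space* if all its basis paths have nonzero values.

### 2.2 RELATED WORKS

Neyshabur et al. (2016) use path norms to train RNN. For feedforward networks, Stock & Gribonval (2023) study the table as an embedding of the parameters, and Gonon et al. (2025) use distances between tables to bound distances between functions. Petersen et al. (2021) show that approaching certain limit functions forces weights to diverge. We know of no earlier bound on the weight range needed to approximate the table of an RNN.

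Identities among products along walks are studied in algebraic statistics under the name *toric homogeneous Markov chain* (THMC). Without sharing over time they are generated in degree two (Dobra, 2003). With sharing, Takemura & Hara (2010) give generators for two states and for length three. Haws et al. (2012) prove a degree bound of six for the loop-free three-state model, and conjecture degree $S-1$ for $S$ states. Norén (2015) proves degree two for three states and observes that four states already need degree four. For three-way contingency tables, De Loera & Onn (2006) prove that Markov bases can be arbitrarily complicated in format $3\times n\times n$. By Theorem 3 below, that format cannot give degree beyond $2^{O(n)}$.

We borrow several ideas. Isolating terms by a quadratic weight comes from Strassen's (1987) degeneration of the matrix multiplication tensor. Newman (2019) folds a long chain of doublings onto few vertices to obtain large torsion in homology; here the folded chain must also be isolated from all unwanted paths. Our delay lines resemble the encoding of triangles by hop-bounded paths in Kociumaka & Polak (2023). Our use of the Steinitz lemma follows Eisenbrand & Weismantel (2018).

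## 3 THE COST OF WEIGHT SHARING

### 3.1 DEFINITIONS OF RANGE AND DEGREE

**Definition 1 (Range).** $R(h,T,\varepsilon)$ is the infimum of all $R\ge1$ with the following property. For every $w$ with $\|v(w)\|_\infty\le1$, there is a $w'$ of the same architecture such that $\|v(w')-v(w)\|_\infty\le\varepsilon$ and every nonzero weight of $w'$ has magnitude in $[1/R,R]$.

**Definition 2 (Degree).** An *identity* is a polynomial in the variables $(v_p)_{|p|\le T}$ that vanishes on every table $v(w)$. The number $D(h,T)$ is the least $D$ such that the identities of degree at most $D$ generate the ideal of all identities.

For multisets $F,F'$ of paths, write $F\sim F'$ if they use each weight equally often. Each path has one input edge, so $F\sim F'$ implies $|F|=|F'|$. Distinct monomials in $w$ are linearly independent. Hence the identities of degree at most $D$ are spanned by the binomials
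$$\prod_{p\in F}v_p-\prod_{p\in F'}v_p,\qquad F\sim F',\quad |F|\le D. \tag{1}$$
A *move of degree $D$* replaces $D$ paths of a multiset by $D$ paths that use the same weights. The number $D(h,T)$ is also the least bound on the degree of moves that connects all equivalent multisets (Diaconis & Sturmfels, 1998). It is called the *Markov degree*.

### 3.2 MAIN RESULTS

**Theorem 1.** *Let $h\ge100$, $T\ge29$, $0<\varepsilon\le1/10$ and $\tau=\min(h,T)$. Then*
$$(1/\varepsilon)^{2^{h\tau/4000}}\le R(h,T,\varepsilon)\le(1/\varepsilon)^{2^{3hT}},\qquad 2^{h\tau/4000}\le D(h,T)\le 2^{5hT}.$$
*If also $T\le h$, then $R=(1/\varepsilon)^{2^{\Theta(hT)}}$ and $D=2^{\Theta(hT)}$.*

The lower bounds come from the following more explicit statement.

**Theorem 2.** *Let $n\ge2$ and $q\ge1$ be integers, and put $N=2nq+4q-5$. Suppose $h\ge6n+66q-14$ and $T\ge24q+5$.*

*(a) For each $0<\varepsilon\le1/10$ there is a network $w$, with positive weights and table entries in $[0,1]$, that has the following property. Every $w'$ with $\|v(w')-v(w)\|_\infty\le\varepsilon$ has two nonzero recurrent weights whose magnitudes have ratio at least $(1/\varepsilon)^{2^{N-5}}$. If $w'$ lies in path space, for any choice of skeleton, then one of its basis paths has magnitude at most $\varepsilon^{2^{N-5}}$.*

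*(b) There is a table $v^*$ of zeros and ones that satisfies every identity of degree less than $2^{N-1}$, violates some identity, and has distance more than $1/10$ from every $v(w)$.*

The upper bounds hold for other architectures too. A *shared network* is a directed acyclic multigraph with a source, a sink and $H\ge1$ other nodes, called hidden. Each arc has a label, and arcs with the same label have the same weight. We assume that the labels of arcs leaving the source occur on no other arcs. Tables are indexed by source-to-sink paths, and Definitions 1 and 2 apply unchanged.

**Theorem 3.** *Every shared network with $H$ hidden nodes has range at most $(2/\varepsilon)^{H4^H}$ for $0<\varepsilon<1$, and Markov degree at most $28^H$.*

An RNN is a shared network with $H=hT$. Its hidden nodes are pairs $(j,t)$ with $1\le t\le T$. Input arcs enter at $t=1$, and output arcs leave at every $t$. So in the regime where Theorem 1 is tight, sharing over time is as costly as the worst sharing scheme on $hT$ nodes, up to the constant in the exponent. All proofs are in the Appendix.

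**Remark.** Without sharing, the range is at most $1/\varepsilon$. The same bound holds for RNN whose paths of *all* lengths have values in $[-1,1]$ (Appendix A.5). The lower bound on the range is therefore a finite-horizon effect: our examples have large path values beyond time $T$.

## 4 CONSTRUCTION OF THE HARD NETWORKS

We build a chain of $N$ blocks of recurrent weights, each of size $3\times3$. The target path values force certain cross-ratios of weights to be approximately squared from one block to the next. We fold the chain so that it passes through the same hidden nodes up to $q$ times. Two delay lines then examine each pass at its own time-steps.

Let $\chi(0)=-1$ and $\chi(\pm1)=1$.

> **Folding Method**
>
> **(1) Trail.** Take left sites $\ell_1,\dots,\ell_n$ and right sites $r_1,\dots,r_{n+2q-2}$. For $0\le k<q$, *zigzag $k$* is the sequence
> $$\ell_1,\ r_{1+2k},\ \ell_2,\ r_{2+2k},\ \dots,\ \ell_n,\ r_{n+2k}.$$
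> Concatenate the zigzags, inserting four fresh sites (left, right, left, right) between consecutive ones. This gives a sequence $\sigma_0,\dots,\sigma_N$. *Segment $k$* consists of the positions of zigzag $k$, together with the three positions before it and the three after it, where these exist.
>
> **(2) Middle edges.** Each site holds three hidden nodes, indexed by $\{-1,0,1\}$. Write $[i,x]$ for node $x$ of site $\sigma_i$. For $1\le i\le N$ and all $x,y$, join $[i-1,x]$ and $[i,y]$ by a recurrent edge $e_i(x,y)$, directed from the left site to the right site.
>
> **(3) Cells.** For $1\le i<N$, $j=\pm1$ and $z\in\{-1,0,1\}$, the *square* $Q_i(j,z)$ is the 4-cycle
> $$[i-1,j\chi(z)],\quad [i,0],\quad [i+1,z],\quad [i,j].$$
> For each $k,j,z$ and each residue $\rho$ modulo 4, form a *cell*. It contains the nodes of all squares $Q_i(j,z)$ such that $i\equiv\rho$ and the positions $i-1,i,i+1$ lie in segment $k$. Add a *first cell* $\{[0,\pm1],[1,0],[1,\pm1]\}$ and a *last cell* $\{[N-1,\pm1],[N,0],[N,1]\}$, which we assign to segments $0$ and $q-1$. List the cells as $U_1,\dots,U_C$, where $C=24q+2$.
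>
> **(4) Delay lines.** Add a directed cycle $u_1\to\dots\to u_C\to u_1$ and a directed chain $u'_1\to\dots\to u'_C$. Connect the first input to $u_{t_0}$, where $t_0\equiv4-T\pmod C$. Connect $u'_C$ to the first output. Add an *entry edge* from $u_t$ to every left node of $U_t$, and an *exit edge* from every right node of $U_t$ to $u'_t$.

Call this graph $G$. It has $3(2n+6q-6)+2C=6n+66q-14$ hidden nodes and no self-loops. We regard it as a subgraph of the fully connected RNN.

The steps of zigzag $k$ join $\ell_a$ to $r_b$ with $b-a\in\{2k-1,2k\}$, and each fresh site occurs once. So no pair of sites is joined by two steps of the trail, and the edges $e_i(x,y)$ are distinct. The sites within one segment are also distinct. Consecutive segments overlap in two positions, so every square belongs to some cell.

Call a path of $G$ *full* if $|p|=T$. For a real function $b$ on edges, let $b(p)$ be its sum along $p$, with multiplicity.

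**Lemma 1.** *Full paths correspond bijectively to pairs $(t,e)$, where $e$ is a middle edge with both ends in $U_t$. Apart from $e$ and the adjacent entry and exit edges, the edges of this path depend only on $t$. Consequently, for any 4-cycle in $U_t$, the alternating sum of $b$ over its four edges equals the alternating sum of $b(p)$ over the four corresponding paths.*

Let $Z$ be the set of full paths $(t,e)$ such that either $e$ is an edge of one of the squares forming $U_t$, or $U_t$ is the first or last cell. Three members of $Z$ are special. The paths $p_+$ and $p_-$ use the first cell and the edges $e_1(-1,1)$ and $e_1(-1,-1)$. The path $p_*$ uses the last cell and the edge $e_N(-1,1)$.

Folding creates many full paths outside $Z$. The next lemma lets us suppress all of them at once.

**Lemma 2.** *There are real functions $\theta,\psi,\beta$ on the edges of $G$ such that:*

1. *$\theta(p)=|p|-T$ for every path of $G$;*
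2. *$\psi(p)=0$ on $Z$, and $\psi(p)<0$ on all other full paths;*
3. *$\beta(p_\pm)=-8$, $\beta(p_*)=-2^{N+2}$, and $\beta(p)=0$ on the rest of $Z$.*

For $j=\pm1$, define the alternating sum
$$X_i^j(b)=b(e_i(1,j))-b(e_i(1,0))-b(e_i(-1,j))+b(e_i(-1,0)). \tag{2}$$
When $b=\ln|w'|$, this is the logarithm of a cross-ratio of four recurrent weights. No rescaling of hidden nodes changes it.

**Lemma 3.** *Let $0<\varepsilon\le1/10$ and $\eta=2\ln\frac{1+\varepsilon}{1-\varepsilon}$. Let $w'$ be any weights of the fully connected RNN such that $|v_{p_\pm}(w')|\le1.1\varepsilon$, and $|v_p(w')-1|\le\varepsilon$ for all $p\in Z\setminus\{p_+,p_-,p_*\}$. Then the four weights in $X_N^1$ are nonzero, and*
$$X_N^1(\ln|w'|)\ge4\eta+2^{N-4}\ln(1/\varepsilon).$$

Theorem 2(a) uses the network whose log-weights are a suitable combination of $\theta$, $\psi$ and $\beta$. Theorem 2(b) uses the indicator of $Z\setminus\{p_+,p_-\}$.

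## 5 CONSEQUENCES

### 5.1 A NETWORK OF BENCHMARK SIZE

One Sequential MNIST setting of Anonymous (n.d.) has $h=100$ and $T=98$. Take $n=8$ and $q=1$, so that $N=15$. Theorem 2(a) gives a network of this size, with table entries in $[0,1]$, whose $1/10$-approximations all contain two nonzero weights with ratio at least $10^{1024}$. Any two nonzero finite double-precision numbers have ratio below $10^{632}$ in magnitude. So no double-precision network of this size reproduces that table within $1/10$. This is a worst-case statement, and we make no claim about the tables that training produces.

### 5.2 MARKOV BASES

In the THMC model, two multisets of words of length $T$ over $S$ states are equivalent if they have the same transition counts. The version *with initial parameters* also fixes the counts of first letters. The *loop-free* version forbids equal consecutive letters. In the *no-three-way-interaction* model, two nonnegative integer three-way tables are equivalent if all their two-way margins agree.

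**Corollary 1.** *For $S\ge100$ and $29\le T\le S$, the THMC model has Markov degree $2^{\Theta(ST)}$, with or without initial parameters and with or without loops. For $26\le a\le b$, the no-three-way-interaction model on $a\times b\times b$ tables has Markov degree $2^{\Theta(ab)}$.*

## 6 CONCLUSION

For $h\ge100$ and $29\le T\le h$, we draw three conclusions. (1) **Bounded path values can force extreme coordinates.** The worst-case weight range is doubly exponential in $hT$, and passing to the skeleton basis does not avoid this. (2) **Division is essential to the reduction graph.** Polynomial identities that also cover vanishing path values need degree $2^{\Theta(hT)}$. (3) **The unfolded graph determines the cost.** Sharing over time attains the upper bounds for general sharing, up to constants in the exponent.

For $T$ much larger than $h$, our lower bounds keep the exponent $\Omega(h^2)$, but they no longer match our upper bounds. We also leave open whether a comparable range can be necessary when only the input-output function must be approximated.

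## REFERENCES

Anonymous. Path space for recurrent neural networks with ReLU activations. Manuscript under double-blind review, n.d.

J. De Loera and S. Onn. Markov bases of three-way tables are arbitrarily complicated. *J. Symbolic Computation*, 41, 2006.

P. Diaconis and B. Sturmfels. Algebraic algorithms for sampling from conditional distributions. *Annals of Statistics*, 26, 1998.

A. Dobra. Markov bases for decomposable graphical models. *Bernoulli*, 9, 2003.

F. Eisenbrand and R. Weismantel. Proximity results and faster algorithms for integer programming using the Steinitz lemma. In *SODA*, 2018.

A. Gonon, N. Brisebarre, E. Riccietti, and R. Gribonval. A rescaling-invariant Lipschitz bound based on path-metrics for modern ReLU network parameterizations. In *ICML*, 2025.

V. Grinberg and S. Sevast'yanov. Value of the Steinitz constant. *Functional Analysis and Its Applications*, 14, 1980.

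D. Haws, A. Martín del Campo, A. Takemura, and R. Yoshida. Markov degree of the three-state toric homogeneous Markov chain model. arXiv:1204.3070, 2012.

T. Kociumaka and A. Polak. Bellman–Ford is optimal for shortest hop-bounded paths. In *ESA*, 2023.

Q. Meng, S. Zheng, H. Zhang, W. Chen, Z.-M. Ma, and T.-Y. Liu. $\mathcal G$-SGD: Optimizing ReLU neural networks in its positively scale-invariant space. arXiv:1802.03713, 2018.

A. Newman. Small simplicial complexes with prescribed torsion in homology. *Discrete & Computational Geometry*, 62, 2019.

B. Neyshabur, R. Salakhutdinov, and N. Srebro. Path-SGD: Path-normalized optimization in deep neural networks. In *NeurIPS*, 2015.

B. Neyshabur, Y. Wu, R. Salakhutdinov, and N. Srebro. Path-normalized optimization of recurrent neural networks with ReLU activations. In *NeurIPS*, 2016.

P. Norén. The three-state toric homogeneous Markov chain model has Markov degree two. *J. Symbolic Computation*, 68, 2015.

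P. Petersen, M. Raslan, and F. Voigtlaender. Topological properties of the set of functions generated by neural networks of fixed size. *Foundations of Computational Mathematics*, 21, 2021.

P. Stock and R. Gribonval. An embedding of ReLU networks and an analysis of their identifiability. *Constructive Approximation*, 57, 2023.

V. Strassen. Relative bilinear complexity and matrix multiplication. *J. reine angew. Math.*, 375/376, 1987.

A. Takemura and H. Hara. Markov chain Monte Carlo test of toric homogeneous Markov chains. arXiv:1004.3599, 2010.

## APPENDIX

## A PROOFS

### A.1 PROOF OF LEMMA 1

A path of $G$ makes $a\ge1$ visits to the cycle and leaves it at $u_t$, where $t\equiv t_0+a-1\pmod C$. It then crosses one middle edge and follows $u'_{t'},\dots,u'_C$ for some $t'$. Thus $|p|=a+3+C-t'$.

The path is full exactly when $a=T-3-C+t'$. In that case $t\equiv t_0+T-4+t'\equiv t'$, so $t=t'$. This value of $a$ is positive for every $t'$, because $T\ge C+3$. This proves the first two claims.

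In an alternating sum over a 4-cycle, each entry or exit edge occurs once with each sign. The edges that depend only on $t$ also cancel. ∎

### A.2 PROOF OF LEMMA 2

**The function $\theta$.** Put $\theta=1$ on recurrent edges, $\theta=1-T$ on the input edge, and $\theta=0$ on the output edge.

**The function $\psi$.** On a step of the trail that joins $\ell_a$ and $r_b$, put $P=-(b-a)(b-a+1)$. On steps that involve a fresh site, put $P=0$. On the sites of zigzag $k$, define
$$\phi_k(\ell_a)=-4ka,\qquad \phi_k(r_b)=4kb+2k-4k^2 .$$
For any step of the trail joining two of these sites,
$$P+\phi_k(\ell_a)+\phi_k(r_b)=-(b-a-2k)(b-a-2k+1). \tag{3}$$
This is zero on the steps of zigzag $k$ and negative on the steps of other zigzags. Extend $\phi_k$ outward to the fresh sites of segment $k$, one at a time, so that the corresponding sum is zero on every step of the segment.

A step that involves a fresh site and has both ends among the sites of segment $k$ is itself a step of that segment. Indeed, each fresh site lies on only two steps, and the steps that leave the segment lead to fresh sites outside it.

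Give each middle edge the value $P$ of its step. If $U_t$ belongs to segment $k$, give each of its entry and exit edges the value of $\phi_k$ at the site it touches. Give all other edges the value zero. By the above, $\psi(t,e)=0$ if $e$ comes from a step of segment $k$, and $\psi(t,e)<0$ otherwise.

It remains to identify the first case. Different squares of a cell are separated by an unused position, since their centers are congruent modulo 4. So an edge inside a cell comes from a step of the segment exactly when it belongs to one of the cell's squares. In the first and last cells, all edges come from a single step of the segment. This proves item 2.

**The function $\beta$.** Put $\beta(e_i(x,y))=2^ix\chi(y)$. The alternating sum of a function $b$ around $Q_i(j,z)$ is
$$\Delta_i(j,z)=b(e_{i+1}(j,z))-b(e_{i+1}(0,z))-b(e_i(j\chi(z),j))+b(e_i(j\chi(z),0)).$$
For $b=\beta$ this equals $2^{i+1}j\chi(z)-0-2^ij\chi(z)-2^ij\chi(z)=0$. Also $X_i^j(\beta)=2^{i+2}$.

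Put $\beta=0$ on the delay lines and on the input and output edges. Given a forest of middle edges in $U_t$, we can choose $\beta$ on the entry and exit edges of $U_t$ so that $\beta(t,e)=0$ for every edge $e$ of the forest. To do so, solve outward from a root of each tree. Different cells have different entry and exit edges, so these choices do not interact.

In a cell made of squares, take three edges of each square. The squares are disjoint, so this is a forest. By Lemma 1 and $\Delta_i(j,z)=0$, the fourth path of each square also has $\beta=0$.

In the first cell, take all edges except $e_1(-1,\pm1)$. Lemma 1 gives $\beta(p_\pm)=-X_1^{\pm1}(\beta)=-8$. In the last cell, take all edges except $e_N(-1,1)$. Then $\beta(p_*)=-X_N^1(\beta)=-2^{N+2}$. ∎

### A.3 PROOF OF LEMMA 3

For every function $b$, every $1\le i<N$ and $z=\pm1$, we have
$$\Delta_i(1,z)-\Delta_i(1,0)-\Delta_i(-1,z)+\Delta_i(-1,0)=X_{i+1}^z-X_i^1-X_i^{-1}. \tag{4}$$
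To check this, expand the left side. The terms in $e_{i+1}(0,\cdot)$ cancel, and the other terms in $e_{i+1}$ give $X_{i+1}^z$. The terms in $e_i$ give $-X_i^1$ from the first two summands and $-X_i^{-1}$ from the last two.

Every edge of a square lies on a path of nonzero value, so its weight is nonzero. Every edge in (2) belongs to a square. We may therefore take $b=\ln|w'|$ on these edges.

The four paths of a square have values in $[1-\varepsilon,1+\varepsilon]$. Lemma 1 gives $|\Delta_i(j,z)|\le\eta$. With $\kappa_i=\min(X_i^1,X_i^{-1})$, equation (4) yields
$$\kappa_{i+1}-4\eta\ge2(\kappa_i-4\eta).$$

Each entry and exit edge of the first cell lies on a path of value near 1, so these weights are nonzero too. Lemma 1, applied in that cell, gives
$$\kappa_1\ge\ln\frac{(1-\varepsilon)^2}{1.1\varepsilon(1+\varepsilon)}.$$
Since $\varepsilon\le1/10$ and $(0.9/1.1)^{10}>0.134$,
$$\kappa_1-4\eta\ \ge\ \ln\frac{(1-\varepsilon)^{10}}{1.1\varepsilon(1+\varepsilon)^9}\ \ge\ \ln\frac{0.134}{\varepsilon}\ \ge\ \frac18\ln\frac1\varepsilon .$$
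The last inequality holds at $\varepsilon=1/10$, and hence for all smaller $\varepsilon$. Applying the recurrence $N-1$ times proves the lemma. ∎

### A.4 PROOF OF THEOREM 2

**Part (a).** Choose $s>0$ with $e^{-8s}=\varepsilon/10$. On the edges of $G$, put
$$w=\exp(s\beta+\Lambda\psi+\Lambda'\theta).$$
By Lemma 2, the paths $p_\pm$ have value $\varepsilon/10$, the path $p_*$ has value less than 1, and all other paths of $Z$ have value 1. This holds for all $\Lambda$ and $\Lambda'$.

The table has finitely many entries. Choose $\Lambda$ so large that the other full paths have value at most 1. Then choose $\Lambda'$ so large that the paths of $G$ with $|p|<T$ have value at most 1. Finally, give all edges outside $G$ a positive weight so small that every path in the table that uses one has value at most 1.

Any $w'$ whose table is within $\varepsilon$ of $v(w)$ satisfies the hypotheses of Lemma 3. The number $\exp X_N^1$ is a product of two ratios of magnitudes of nonzero recurrent weights. One of these ratios is therefore at least $(1/\varepsilon)^{2^{N-5}}$.

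Now suppose that $w'$ lies in path space. Let $v_1,\dots,v_4$ be the values of the basis paths through the four edges in $X_N^1$, with the two positively signed edges first. The skeleton weights cancel, so $|v_1v_2|/|v_3v_4|=\exp X_N^1$. These paths belong to the table, so $|v_1|,|v_2|\le1+\varepsilon$. Hence
$$|v_3v_4|\le(1+\varepsilon)^2e^{-4\eta}\varepsilon^{2^{N-4}}\le\varepsilon^{2^{N-4}},$$
and one of $|v_3|,|v_4|$ is at most $\varepsilon^{2^{N-5}}$.

**Part (b).** Let $Z^*=Z\setminus\{p_+,p_-\}$, and let $v^*$ be its indicator.

*Identities of low degree hold.* Let $F$ be a multiset of paths in $Z^*$ with $|F|<2^{N-1}$, and let $F'\sim F$. Then $F'$ uses only edges of $G$, and $\theta,\psi,\beta$ have the same totals on $F$ and $F'$.

The total of $\theta$ is zero, and $\theta(p)\le0$ whenever $|p|\le T$. So all paths of $F'$ are full. The same argument with $\psi$ shows that they lie in $Z$. Writing $F(p)$ for multiplicities, the totals of $\beta$ give
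$$F'(p_+)+F'(p_-)=2^{N-1}\big(F(p_*)-F'(p_*)\big).$$
The left side is a nonnegative integer less than $2^{N-1}$, so it is zero. We have shown:

$(\ast)$ *A multiset of fewer than $2^{N-1}$ paths in $Z^*$ is equivalent only to multisets of paths in $Z^*$.*

Thus the two monomials of a binomial (1) of degree less than $2^{N-1}$ are both 1 or both 0 at $v^*$.

*Some identity fails.* Iterating (4) shows that the linear form $X_N^1-2^{N-2}(X_1^1+X_1^{-1})$ is an integer combination of the forms $\Delta_i(j,z)$. Use Lemma 1 to write each form as an alternating sum over four paths. Take these paths in the first cell for $X_1^{\pm1}$, in the last cell for $X_N^1$, and in a cell containing the relevant square for each $\Delta_i(j,z)$.

We obtain integers $(g_p)_{p\in Z}$ with $g_{p_+}=g_{p_-}=2^{N-2}$ and $\sum_p g_pb(p)=0$ for every $b$. The negative and positive parts of $g$ are therefore equivalent multisets $F_0\sim F_1$. The first lies in $Z^*$, and the second contains $p_+$. Their binomial takes the value 1 at $v^*$.

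*The distance is large.* Suppose $\|v(w')-v^*\|_\infty\le\varepsilon=1/10$. Lemma 3 gives $X_N^1>4\eta$. But all four paths of the last cell lie in $Z^*$, so Lemma 1 gives $|X_N^1|\le\eta$. This is a contradiction. ∎

### A.5 PROOF OF THEOREM 3

**Range.** Let $\|v(w)\|_\infty\le1$. Delete the arcs of weight zero, and then the hidden nodes that cannot be reached from the source. Let $\omega=\ln|w|$ on the remaining labels. For a hidden node $u$, let $f(u)$ be the largest sum of $\omega$ along a route from the source to $u$. Put $f=0$ at the source and at the sink.

An arc $a:u\to u'$ with label $e$ has *slack*
$$s_a=f(u')-f(u)-\omega_e\ge0 .$$
For arcs into the sink, the inequality uses $\|v(w)\|_\infty\le1$. Telescoping gives $\ln|v_p(w)|=-\sum_{a\in p}s_a$ for every remaining path.

Let $\lambda=\ln(2/\varepsilon)$. Consider the following system in unknowns $(\omega',f')$, with $f'=0$ at the source and the sink:
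$$f'(u')-f'(u)-\omega'_e\ \begin{cases}=s_a&\text{if }s_a\le\lambda,\\ \ge\lambda&\text{if }s_a>\lambda.\end{cases} \tag{5}$$
It has the solution $(\omega,f)$. Given any solution, put $w'_e=\operatorname{sign}(w_e)e^{\omega'_e}$ on the remaining labels and $w'_e=0$ on the others.

Paths of value zero keep that value. So do paths whose slacks are all at most $\lambda$. Every other path has magnitude at most $\varepsilon/2$ under both $w$ and $w'$. Hence $\|v(w')-v(w)\|_\infty\le\varepsilon$.

It remains to find a small solution. A minimal face of a nonempty polyhedron is an affine space defined by some of its constraints. So (5) has a solution obtained by setting some unknowns to zero and solving a nonsingular square subsystem, taken with equality, for the rest.

Each equation contains at most one unknown $\omega'_e$. For each such unknown, choose one equation containing it and subtract that equation from the others that contain it. Setting the chosen equations aside leaves a nonsingular integer system for at most $H$ values of $f'$. Its rows have $\ell_1$-norm at most 4, and its right-hand sides lie in $[-\lambda,\lambda]$.

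The cofactors of this system have magnitude at most $4^{H-1}$. Cramer's rule gives $|f'|\le H4^{H-1}\lambda$. The chosen equations then give
$$|\omega'_e|\le2H4^{H-1}\lambda+\lambda\le H4^H\lambda,$$
as required.

**The remark in Section 3.2.** Without sharing, we may give each remaining arc the weight $\operatorname{sign}(w_a)e^{-s_a}\in[-1,1]$. This standard normalization preserves all path values. Setting the weights of magnitude below $\varepsilon$ to zero changes each value by less than $\varepsilon$.

For an RNN whose paths of all lengths have values in $[-1,1]$, apply the same normalization to the recurrent graph itself. First delete the nodes that lie on no nonzero path, and define $f$ by a supremum. It is finite, because every route to a given node can be completed by one fixed nonzero route to an output.

**Degree.** We use the Steinitz lemma in the following form (Grinberg & Sevast'yanov, 1980). For any norm on $\mathbb R^H$, finitely many vectors of norm at most 1 that sum to zero can be ordered so that every partial sum has norm at most $H$.

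Let $F\sim F'$, and let $x,x'$ count how often they use each arc. Suppose $x\ne x'$. The totals agree on each label, so we can write
$$x'-x=\sum_i(\mathbf 1_{a'_i}-\mathbf 1_{a_i})$$
without cancellation, where $a_i$ and $a'_i$ have the same label.

Let $d_i\in\mathbb Z^H$ be the net inflow of the $i$-th summand at the hidden nodes. Then $\|d_i\|_1\le4$ and $\sum_i d_i=0$. After reordering, all partial sums lie in the $\ell_1$-ball of radius $4H$. This ball has at most $2^H\binom{5H}{H}\le(10e)^H<28^H$ integer points. By the pigeonhole principle, some nonempty index set $I$ with $|I|\le28^H$ satisfies $\sum_{i\in I}d_i=0$.

Choose at most $|I|$ paths of $F$ that cover the arcs $(a_i)_{i\in I}$ with multiplicity. Add $\sum_{i\in I}(\mathbf 1_{a'_i}-\mathbf 1_{a_i})$ to their arc counts. The result is a nonnegative integer flow in an acyclic graph, so it decomposes into source-to-sink paths. Its label totals are unchanged. We have found a move of degree at most $28^H$ that decreases $\|x-x'\|_1$. Repeat until $x=x'$.

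Now fix $p'\in F'$, and suppose that a path of $F$ agrees with $p'$ up to some node and then deviates. The next arc of $p'$ is used by another path of $F$, since $x=x'$. Exchanging the tails of these two paths at that node extends the agreement and preserves $x$. After finitely many such moves of degree two, $F$ contains $p'$. Remove it from both multisets and continue by induction. ∎

### A.6 PROOF OF THEOREM 1

The upper bounds follow from Theorem 3 with $H=hT$, using $2/\varepsilon\le\varepsilon^{-2}$ and $2H4^H\le2^{3H}$.

For the lower bounds, put
$$q=\max(1,\lfloor\tau/132\rfloor),\qquad n=\lfloor(h+14-66q)/6\rfloor .$$
Then $q\ge\tau/264$. If $q=1$, then $n\ge(h-57)/6\ge h/14$. Otherwise $66q\le h/2$, and $n\ge h/12$. In both cases $n\ge8$, and the hypotheses of Theorem 2 hold. Moreover,
$$N-6\ge2nq-7\ge nq\ge h\tau/4000 .$$
Theorem 2(a) gives $R^2\ge(1/\varepsilon)^{2^{N-5}}$, and Theorem 2(b) gives $D\ge2^{N-1}$. ∎

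### A.7 PROOF OF COROLLARY 1

**THMC.** Each version is a shared network with hidden nodes $(j,t)$, where $j\le S$ and $t\le T$. Sink arcs leave only at time $T$ and share one label. Source arcs have distinct labels in the version with initial parameters, and share one label otherwise. Theorem 3 gives the upper bound.

For the lower bound, take $h=S$ and the parameters of Appendix A.6. Identify full paths with their words of hidden nodes. These words are loop-free. In any multiset of $m$ of them, outgoing minus incoming transitions equals $m$ at $u_{t_0}$ and $-m$ at $u'_C$. So any $m$ words with the same transition counts all start at $u_{t_0}$ and end at $u'_C$, and they form an equivalent multiset of full paths. By $(\ast)$, moves of degree less than $2^{N-1}$ cannot take $F_0$ to $F_1$.

**Three-way tables.** Write a table position as $(t,\ell,r)$. Build a shared network with $2ab$ hidden nodes $(t,\ell)$ and $(t,r)$, in which this position is the path
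$$\text{source}\to(t,\ell)\to(t,r)\to\text{sink}.$$
Label its three arcs by the pairs $(t,\ell)$, $(\ell,r)$ and $(t,r)$. The label totals are the two-way margins, so Theorem 3 gives the upper bound.

For the lower bound, take $q=\lfloor a/26\rfloor$, $n=\lfloor b/6\rfloor$ and $T=24q+5$. Then $G$ has $C\le a$ cells. It has at most $3n+12q\le b$ left nodes, and at most that many right nodes. Identify the full path $(t,\ell\to r)$ with the position $(t,\ell,r)$.

The margins of a multiset of full paths count its entry, middle and exit edges. Any table with the same margins is therefore also supported on full paths. By Lemma 1, two such tables have equal margins exactly when they are equivalent as multisets of paths. Again $(\ast)$ separates $F_0$ from $F_1$, so the Markov degree is at least $2^{N-1}=2^{\Omega(ab)}$. ∎
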